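\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Wass}{\mathcal{W}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{\bf Sign Compression in Distributed Learning:\\
SDE Approximation Uniformly in Noise Level and Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Stochastic differential equations (SDEs) are used to predict how Distributed SignSGD (DSignSGD) responds to gradient noise. The existing justification is a weak approximation theorem whose constant depends on the time horizon and on the noise level. We remove both dependencies for strongly convex losses and noise with independent coordinates. With learning rate $\eta$, the algorithm and its SDE can be coupled to stay within $O(\eta\log^2(K/\eta))$ of each other for $K$ steps, and their laws are $O(\eta\log^2(1/\eta))$ apart in Wasserstein distance at all times. The constants do not depend on the number of agents or on how small the noise is, and the noise need not have a mean. The order $\eta$ is optimal, and no such uniform bound holds for general non-convex losses. We also determine the long-run loss of the algorithm itself, with its exact leading constant.
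\end{abstract}

\section{Introduction}

When many agents train a model together, exchanging gradients can cost more than computing them. Sign compression \citep{bernstein} reduces each message to one bit per coordinate and makes the update insensitive to outliers. In DSignSGD, a server averages the sign vectors of $N$ agents and takes a step of size $\eta$.

Compagnoni, Islamov, Proske and Lucchi \citep{source} study this method through an SDE. Their Theorem~3.10 shows that, for a fixed noise law and a fixed time horizon, the expectations of smooth test functions under the algorithm and under the SDE differ by $O(\eta)$. From the SDE they derive three phases of the dynamics, a bound on the asymptotic loss for strongly convex objectives (their Theorem~3.12), and a scaling rule for the hyperparameters.

These conclusions lie outside the range of the approximation theorem. The asymptotic loss concerns infinite time. The phases separate when the noise scale $\sigma$ is small, and then the drift has a Lipschitz constant of order $1/\sigma$. The scaling rule changes $\eta$ and $\sigma$ together. Moreover, if $\sigma\ll\eta$, one step can jump across the whole region where the drift is close to linear, so Taylor expansion says nothing about that step. We show that the SDE is nevertheless accurate in all these regimes.

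\textbf{Contributions.} Our assumptions include the setting of Theorem~3.12 in \citep{source}.
\begin{enumerate}
\item We prove a \emph{pathwise} approximation of order $\eta$, up to logarithms, with one constant for all numbers of agents and all noise scales below a fixed bound. The scales may differ arbitrarily between agents and between coordinates (Theorem~\ref{thm:main}).
\item We prove the same rate in Wasserstein distance \emph{for all times} (Theorem~\ref{thm:main}).
\item We give a two-sided formula for the long-run loss of the discrete algorithm. Its leading term does not involve the curvature (Theorem~\ref{thm:floor}).
\item We show that the order $\eta$ cannot be improved, and that without convexity even the weak error is not uniform in the noise level (Proposition~\ref{prop:sharp}).
\end{enumerate}

\section{Related work}

\textbf{SDE Approximations of Optimizers.} The weak approximation framework of \citep{li} was applied to SignSGD in \citep{adaptive} and to DSignSGD in \citep{source}. Its later developments \citep{interaction,thesis} also link algorithm and SDE through weak approximation on finite horizons. A different, high-dimensional limit of SignSGD is derived in \citep{xiao}. For strongly convex SGD, weak error bounds that are uniform in time appear in \citep{feng,liwang}, and quantitative Gaussian approximations in \citep{wang,seo,keslin}. These results for SGD concern a fixed smooth drift. We know of no earlier approximation theorem for a sign method that is uniform as the drift becomes discontinuous.

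\textbf{Strong Approximation.} Couplings with logarithmic error go back to Koml\'os, Major and Tusn\'ady \citep{kmt}, and we use Sakhanenko's extension \citep{sakhanenko}. The closest results to ours are those of Kurtz \citep{kurtz}, who obtained such couplings for continuous-time density-dependent chains, and of Prodhomme \citep{prodhomme}, who reached long horizons near a stable equilibrium. Both need Lipschitz jump rates, and their constants depend on the Lipschitz constants. In place of Gr\"onwall's inequality we use a specially shaped norm. This idea is due to Dupuis and Ishii \citep{dupuis}, in the theory of the Skorokhod problem; see also \citep{krejci}. We also use two classical devices, Skorokhod's embedding and L\'evy's construction of Brownian motion.

\textbf{Heavy-tailed Noise.} Convergence rates for sign methods under heavy tails are proved in \citep{kornilov,armacki,yu}. They bound the optimization error from above, whereas our aim is to describe the law of the trajectory. For a fixed noise law, the small-step limit of the stationary distribution of stochastic approximation is classical \citep{pflug}.

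\section{Formal Statements \& Insights Through Couplings}

This section states the two theorems. All proofs are in the appendix.

\textbf{Assumptions and Notation.} The loss $f\in C^2(\R^d)$ satisfies $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. Its minimizer is $x_*$, and $S(x):=f(x)-f(x_*)$. We write $|\cdot|$ for the Euclidean norm and assume $|x_0-x_*|\le D$. At step $k$, agent $i$ observes $\nabla f(x_k)+Z_{ki}$. The entries $Z_{kij}$ are independent, and their laws do not depend on $k$. Put $F_{ij}(g):=\Prob(g+Z_{kij}>0)$.

\begin{assumption}\label{ass:noise}
There are $A\ge2$ and $\bar\sigma>0$ such that each $F=F_{ij}$ is continuous, $F(0)=\frac12$, $F(\bar\sigma)-F(-\bar\sigma)\ge\frac14$, and for all $g\in\R$ and $r>0$,
\begin{multline}\label{eq:doubling}
\min\{F(g)(1-F(g)),\ F(g+2r)-F(g-2r)\}\\
\le A\min\{F(g+r)-F(g),\ F(g)-F(g-r)\}.
\end{multline}
\end{assumption}

The doubling condition \eqref{eq:doubling} is invariant under rescaling, so the assumption bounds the noise scales only from above. It covers Student's $t$ noise with $\nu\in(0,\infty]$ degrees of freedom, including Cauchy and Gaussian noise, with $A$ depending only on a lower bound for $\nu$ (Lemma~\ref{lem:noise}). This is the model of Theorem~3.12 in \citep{source}, where we read $t_\nu(0,I_d)$ as having independent coordinates, in agreement with the diagonal covariance used there.

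Unless stated otherwise, the positive constants $c,C,\eta_0$ depend \textbf{only on $f$, $D$, $A$ and $\bar\sigma$}.

\begin{definition}
A \emph{coupling} of two random objects is a joint construction with the prescribed marginal laws. The Wasserstein distance $\Wass(U,V)$ is the infimum of $(\E|U-V|^2)^{1/2}$ over all couplings.
\end{definition}

\subsection{Distributed SignSGD}

The algorithm is
\begin{equation}\label{eq:alg}
x_{k+1}=x_k-\frac\eta N\sum_{i=1}^N\sign\bigl(\nabla f(x_k)+Z_{ki}\bigr).
\end{equation}
Let $\psi_j:=\frac1N\sum_i(2F_{ij}-1)$ and $v_j:=\frac1N\sum_i4F_{ij}(1-F_{ij})$. With $b_j(x):=\psi_j(\partial_jf(x))$ and $\overline\Sigma(x):=\diag\bigl(v_j(\partial_jf(x))\bigr)$, the SDE of \citep{source} reads
\begin{equation}\label{eq:sde}
dX_t=-b(X_t)\,dt+\sqrt{\eta/N}\;\overline\Sigma(X_t)^{1/2}\,dW_t,\qquad X_0=x_0.
\end{equation}
Its coefficients are bounded and continuous, so it has a weak solution. Below, $X$ is any weak solution.

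\begin{theorem}[Uniform strong approximation]\label{thm:main}
Under Assumption~\ref{ass:noise}, the following hold for all $\eta\le\eta_0$ and all $N\ge1$.
\begin{enumerate}
\item For every $K\ge1$ and $\delta\in(0,1)$ there is a coupling of \eqref{eq:alg} and \eqref{eq:sde} under which, with probability at least $1-\delta$,
\[
\max_{k\le K}|x_k-X_{k\eta}|\le C\eta\log^2\frac K{\eta\delta}.
\]
\item The marginal laws satisfy
\[
\sup_{k\ge0}\Wass(x_k,X_{k\eta})\le C\eta\log^2\frac1\eta.
\]
\end{enumerate}
\end{theorem}

\paragraph{Observations on the approximation:}
\begin{enumerate}
\item No relation between $\eta$, $N$ and the noise scales is required. The theorem covers the three phases, the transitions between them, and runs in which different agents or coordinates are in different phases.
\item The weak error is at most $C\eta\log^2(1/\eta)$ for every $1$-Lipschitz test function, at all times. Since $\sqrt S$ is Lipschitz, the loss curves agree as well:
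\[
\sup_{k\ge0}\Bigl|\sqrt{\E S(x_k)}-\sqrt{\E S(X_{k\eta})}\Bigr|\le C\eta\log^2\frac1\eta.
\]
\item The theorem validates the diffusion term. The moment criterion for weak order one tolerates an error $O(\eta^2)$ in the one-step second moments, so it also accepts the ODE $\dot x=-b(x)$. In the setting of Theorem~\ref{thm:floor} below, with the noise and $N$ fixed, that ODE has a long-run Wasserstein error of order $\sqrt\eta$.
\end{enumerate}

\textbf{Idea of the proof.} Suppose that the algorithm and a Gaussian version of it are both known to lie within distance $R$ of a reference path. Then part of their noise can be drawn without knowing their exact positions, and this part can be coupled as a sum of independent variables. By \eqref{eq:doubling}, the variance of the remaining noise is controlled by the restoring force of the drift. This gives a better reference path and a smaller $R$. After $O(\log\log(1/\eta))$ rounds, $R$ is of order $\eta$ up to logarithms.

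\subsection{Stationary Loss and Scaling Rules}

Now let $Z_{kij}$ be $\sigma_{ij}/\sqrt B$ times a standard $t_\nu$ variable, where $B$ is the batch size. Let $\ell_\nu$ be twice the $t_\nu$ density at zero, and let $\sigma_{\mathcal H}^{(j)}$ be the harmonic mean of $\sigma_{1j},\dots,\sigma_{Nj}$. Define
\[
S_\infty:=\frac{\eta}{4N\ell_\nu\sqrt B}\sum_{j=1}^d\sigma_{\mathcal H}^{(j)}.
\]

\begin{theorem}\label{thm:floor}
Suppose that $\nabla^2f$ is Lipschitz and that all $\sigma_{ij}/\sqrt B$ lie in $[\sigma/\Theta,\sigma]$ for some $\sigma\le\sigma_{\max}$. There are $C,\eta_0$, depending only on $f,D,\nu,\Theta,\sigma_{\max}$, such that for all $\eta\le\eta_0$ and $k\ge\eta^{-C}$,
\[
\Bigl|\sqrt{\E S(x_k)}-\sqrt{S_\infty}\Bigr|\le C\eta.
\]
\end{theorem}

\paragraph{Observations on the loss:}
\begin{enumerate}
\item Theorem~3.12 in \citep{source} bounds the asymptotic loss of a linearized SDE from above. For isotropic noise, its leading term is $S_\infty$ times $\mathcal L_\tau/(\mu d)\ge1$, where $\mathcal L_\tau$ bounds the trace of the Hessian. Theorem~\ref{thm:floor} removes this factor, is two-sided, and concerns the algorithm. For diagonal quadratics, $S_\infty$ agrees to leading order with the stationary covariance computed in \citep{source}.
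\item If $N\eta\le\sigma$, then $\E S(x_k)=S_\infty\bigl(1+O(\sqrt{N\eta/\sigma})\bigr)$. So for $N\eta\ll\sigma$, both the linear speedup and the rule of \citep{source} that $\eta/(N\sqrt B)$ be kept constant hold for the long-run loss of the algorithm.
\end{enumerate}

\section{Heavy and Small Noise}

Vanishing noise shows the limits of both theorems.

\begin{proposition}\label{prop:sharp}
Let $d=1$ and let the noise be Cauchy with scale $\sigma$. Fix $\eta>0$ and $k\ge1$, and let $\sigma\to0$.
\begin{enumerate}
\item If $f(x)=x^2/2$ and $x_0=\eta/2$, then for every $N$ we have $\liminf\Wass(x_k,X_{k\eta})\ge\eta/2$ and $\E S(x_k)\to\eta^2/8$.
\item If $f(x)=-x^2/2$, $x_0=\sigma$ and $N=1$, then $\E\tanh(x_k)-\E\tanh(X_{k\eta})\to\frac12\tanh(k\eta)$.
\end{enumerate}
\end{proposition}

By the first part, Theorem~\ref{thm:main} is optimal up to logarithms, and the error term in Theorem~\ref{thm:floor} is optimal up to a constant. The same example has a loss of order $\eta^2$ that adding agents does not remove. The second part, with $k=\lceil1/\eta\rceil$, shows that the constant in Theorem~3.10 of \citep{source} cannot be made independent of the noise level for general smooth losses.

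\section{Conclusions}

On strongly convex losses, the SDE of DSignSGD describes whole trajectories with an error of about one step. This remains true for heavy-tailed noise, for any number of agents, and for noise so small that the drift is discontinuous at the scale of a step. The marginal laws stay close forever, and the long-run loss has an explicit leading term.

\textbf{Future work.} We do not know whether the logarithms in the Wasserstein bound or the doubling condition can be removed. Correlated or state-dependent noise, and constants polynomial in $d$, also remain open.

\appendix

\section{Theoretical framework - Strong Approximation}

\subsection{Conventions}

We pass from the algorithm to the SDE through the Euler--Maruyama chain
\begin{equation}\label{eq:em}
y_{k+1}=y_k-\eta b(y_k)+\sqrt{\eta/N}\;\overline\Sigma(y_k)^{1/2}(W_{(k+1)\eta}-W_{k\eta}),\qquad y_0=x_0.
\end{equation}
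Two couplings with a common marginal are glued by making them conditionally independent given that marginal.

Let $\chi_k$ be martingale differences with conditional variances $V_k$, either bounded by $1$ or conditionally Gaussian. For $|\theta|\le1$, the process $\exp\sum(\theta\chi_k-\theta^2V_k)$ is a supermartingale. Hence, for a fixed interval $I$ and a fixed $\theta\in(0,1]$,
\begin{equation}\label{eq:exp}
\Prob\Bigl(\Bigl|\sum_{k\in I}\chi_k\Bigr|>\theta\sum_{k\in I}V_k+\frac u\theta\Bigr)\le2e^{-u}.
\end{equation}

We use the following consequence of Sakhanenko's theorem. It is the case $\tau=2$ of Theorem~1 in \citep{zaitsev}.

\begin{theorem}[Sakhanenko \citep{sakhanenko}]\label{thm:sak}
Let $\zeta_1,\dots,\zeta_n$ be independent and centered with $|\zeta_l|\le1$. They can be coupled with independent centered Gaussians $\zeta'_l$ of the same variances so that, for an absolute constant $c>0$,
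\[
\E\exp\Bigl(c\max_{t\le n}\Bigl|\sum_{l\le t}(\zeta_l-\zeta'_l)\Bigr|\Bigr)\le1+\sqrt n.
\]
\end{theorem}

\subsection{Technical Results}

\begin{lemma}[Noise]\label{lem:noise}
Let $s:=\log_2A$. Under Assumption~\ref{ass:noise}:
\begin{enumerate}
\item[(a)] For $F=F_{ij}$, $R>0$ and $|g-g'|\ge r>0$,
\[
\min\{F(g)(1-F(g)),\,F(g+R)-F(g-R)\}\le A\max\{1,R/r\}^s\,|F(g)-F(g')|.
\]
\item[(b)] $\sign(g)\psi_j(g)\ge c\min\{1,|g|\}^s$.
\item[(c)] $\bigl(\sqrt{v_j(g)}-\sqrt{v_j(g')}\bigr)^2\le2|\psi_j(g)-\psi_j(g')|$.
\end{enumerate}
Student's $t$ laws with $\nu\ge\nu_0>0$ and scales at most $\sigma_{\max}$ satisfy the assumption with $A=A(\nu_0)$ and $\bar\sigma=\bar\sigma(\nu_0,\sigma_{\max})$.
\end{lemma}

\begin{proof}
Call the left side of (a) $m(R)$. It is nondecreasing in $R$. By \eqref{eq:doubling}, $m(2u)\le Am(u)$ for all $u>0$, and $m(2r)\le A|F(g)-F(g')|$. Iterating gives (a). For (b), apply (a) at the point $0$ with $R=\bar\sigma$. For (c), the left side is at most $|v_j(g)-v_j(g')|\le\frac4N\sum_i|F_{ij}(g)-F_{ij}(g')|$, and all these differences have the same sign.

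For the last claim, $\bar\sigma$ exists by tightness, and it suffices to check \eqref{eq:doubling} at unit scale. Let $\varphi$ be the density and $\omega:=F(1-F)/\varphi$. We first show that $\omega$ is Lipschitz, which is essentially the Cs\"org\H{o}--R\'ev\'esz condition \citep{csorgo}. For $g>0$, the function $\frac{\nu+g^2}{\nu g}\varphi(g)$ has derivative $-(1+g^{-2})\varphi(g)$ and vanishes at infinity, so it dominates $1-F(g)$. Also $|\varphi'|/\varphi=\frac{(\nu+1)g}{\nu+g^2}$. By symmetry, on all of $\R$,
\[
|\omega'|\le1+F(1-F)|\varphi'|/\varphi^2\le\Gamma:=2+1/\nu_0 .
\]
The same computation applies to $\nu=\infty$.

Let $\lambda:=\log\frac F{1-F}$, so that $\lambda'=1/\omega$. Fix $g$, and put $v:=F(g)(1-F(g))$ and $t:=r/\omega(g)$. Then $|\lambda(g\pm r)-\lambda(g)|\ge\Gamma^{-1}\log(1+\Gamma t)$. We have $dF/d\lambda=F(1-F)$, and the logarithm of this quantity is $1$-Lipschitz in $\lambda$. Therefore
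\[
|F(g\pm r)-F(g)|\ge c(\Gamma)\,v\min\{t,1\}.
\]
This proves \eqref{eq:doubling} if $t\ge1/(4\Gamma)$. Otherwise $\omega\ge\omega(g)/2$ on $[g-2r,g+2r]$, so $|\lambda-\lambda(g)|\le4t\le1$ there. Then $F(g+2r)-F(g-2r)\le8e\,tv$, and \eqref{eq:doubling} follows again.
\end{proof}

Put $R_0:=\sqrt{L/\mu}\,D+1$, $\kappa_q:=\frac12\bigl(\frac\mu{64L}\bigr)^q$ for $0\le q\le d$, and $\kappa:=\kappa_d$. By uniform continuity, fix $\rho\in(0,1]$ such that
\begin{equation}\label{eq:rho}
\|\nabla^2f(x)-\nabla^2f(x')\|_{\rm op}\le\mu\sqrt\kappa/2\quad\text{if }|x-x_*|\le R_0\text{ and }|x-x'|\le2\rho.
\end{equation}
Call a sequence $(w_k)_{k\le K}$ \emph{$n_0$-tame} if $\{0,\dots,K\}$ is a union of at most $n_0$ consecutive blocks, sharing endpoints, on each of which $w$ stays within $\rho$ of a center $x$ with $|x-x_*|\le R_0$.

\begin{lemma}[Confinement]\label{lem:conf}
There are constants $T_0,n_0$ such that, for $\eta\le\eta_0$, $u\ge0$ and $w_k\in\{x_k,y_k,X_{k\eta}\}$,
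\begin{align*}
\Prob(|w_k-x_*|>R_0+u)&\le Ce^{-c(1+u)/\eta}&&\text{for all }k,\\
\Prob(|w_k-x_*|>\rho)&\le Ce^{-c/\eta}&&\text{if }k\eta\ge T_0.
\end{align*}
Each of $(x_k)_{k\le K}$ and $(y_k)_{k\le K}$ is $n_0$-tame with probability at least $1-CKe^{-c/\eta}$.
\end{lemma}

\begin{proof}
Let $\rho_1:=\frac\rho3\sqrt{\mu/2}$ and $\Phi:=\sqrt{S+\rho_1^2}$. Since $2\mu S\le|\nabla f|^2\le2LS$, the function $\Phi$ has bounded first and second derivatives. By Lemma~\ref{lem:noise}(b), $\ip{\nabla\Phi}b\ge0$ everywhere, and $\ip{\nabla\Phi}b\ge c$ on $\{\Phi\ge2\rho_1\}$.

Put $G:=e^{\theta\Phi/\eta}$ with $\theta\in(0,1]$. For the two chains, a step has conditional mean $-\eta b$ and is sub-Gaussian at scale $C\eta$. Hence
\[
\E[G(w_{k+1})\mid w_k]\le G(w_k)\bigl(1-\theta\ip{\nabla\Phi}b(w_k)+C\theta\eta+C\theta^2\bigr).
\]
By It\^o's formula, the drift of $G(X_t)$ is at most $\eta^{-1}G\,(-\theta\ip{\nabla\Phi}b+C\theta\eta+C\theta^2)$. Fix a small $\theta$, and then a small $\eta_0$. In all three cases we obtain
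\[
\E G(w_k)\le e^{-ck}G(x_0)+Ce^{2\theta\rho_1/\eta}.
\]
Both tail bounds follow from Markov's inequality and $|x-x_*|\le\sqrt{2/\mu}\,\Phi(x)$.

During the first $\lceil T_0/\eta\rceil$ steps, the martingale part of either chain stays below $\rho/4$ except with probability $Ce^{-c/\eta}$. Cut these steps into blocks of length $\lfloor\rho/(2\sqrt d\eta)\rfloor$, each centered at its first iterate. All later steps form one block centered at $x_*$.
\end{proof}

The next lemma builds a norm of Dupuis--Ishii type. Near each face of its unit ball, every coordinate that the face involves has a gradient difference of a definite sign.

\begin{lemma}[Norm]\label{lem:norm}
Let $\mu I\preceq H\preceq LI$. There is a norm with $\sqrt\mu\,|e|\le\|e\|\le2\sqrt L\,|e|$ for which every $\bar e\ne0$ has a \emph{supporting vector} $a$ with the following properties. First, $\ip a{\bar e}=\|\bar e\|$ and $\ip ae\le\|e\|$ for all $e$. Second, if $\|e\|\le Q$, $\ip ae\ge(1-\kappa)Q$ and $\|H'-H\|_{\rm op}\le\mu\sqrt\kappa/2$, then
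\[
\sign(a_j)(H'e)_j\ge Q\sqrt{\mu\kappa}/2\quad\text{for every $j$ with }a_j\ne0.
\]
\end{lemma}

\begin{proof}
Write $|e|_H^2=e^\top He$ and $|a|_*^2=a^\top H^{-1}a$. Let $q(a)$ be the number of nonzero entries of $a$, and define
\[
\|e\|:=\max_{a\ne0}\frac{\ip ae}{(1-\kappa_{q(a)})\,|a|_*}.
\]
Since $\kappa_q$ decreases in $q$, the maximum can be taken separately over each coordinate subspace, so it is attained. Clearly $|e|_H\le\|e\|\le2|e|_H$.

Normalize $\|\bar e\|=Q=1$. Let $a^0$ be a maximizer for $\bar e$ with $|a^0|_*=1$, and put $q:=q(a^0)$ and $a:=a^0/(1-\kappa_q)$. The first property is immediate. From $\ip{a^0}{\bar e}=1-\kappa_q$ we get $1-\kappa_q\le|\bar e|_H\le1$ and $|H\bar e-a^0|_*^2\le2\kappa_q$.

Let $a_j\ne0$, and let $a'$ be $a^0$ with its $j$th entry set to zero. Then $\ip{a'}{\bar e}\le(1-\kappa_{q-1})|a'|_*$, so
\[
|H\bar e-a'|_*^2\ge(1-\kappa_q)^2-(1-\kappa_{q-1})^2\ge\kappa_{q-1}/2.
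\]
Hence
\[
|a^0_j|\ge\sqrt\mu\,|a^0-a'|_*\ge\sqrt\mu\Bigl(\sqrt{\kappa_{q-1}/2}-\sqrt{2\kappa_q}\Bigr)\ge\tfrac12\sqrt{\mu\kappa_{q-1}}.
\]
For $e$ as in the statement, $\ip{a^0}e\ge1-2\kappa_q$. So $|He-a^0|_*^2\le4\kappa_q$, and $|He-a^0|\le2\sqrt{L\kappa_q}=\frac14\sqrt{\mu\kappa_{q-1}}$. It follows that $\sign(a_j)(He)_j\ge\frac14\sqrt{\mu\kappa_{q-1}}\ge\sqrt{\mu\kappa}$. Finally, $|(H'-H)e|\le\sqrt{\mu\kappa}/2$.
\end{proof}

The following deterministic lemma takes the place of Gr\"onwall's inequality.

\begin{lemma}[Comparison]\label{lem:comp}
There are constants $C,r_0$ with the following property. Let $(w_k)_{k\le K}$ be $n_0$-tame, let $(z_k)_{k\le K}$ satisfy $z_0=w_0$, and put $e_k:=w_k-z_k$. Suppose that $0<r\le r_0$, that $|e_{k+1}-e_k|\le r$ for all $k$, and that for all $j$, all $\varsigma\in\{\pm1\}$ and all $m<n$,
\begin{equation}\label{eq:comp}
\varsigma\bigl(\partial_jf(w_k)-\partial_jf(z_k)\bigr)\ge r\ \text{ for all }m\le k<n
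\quad\Longrightarrow\quad\varsigma(e_{n,j}-e_{m,j})\le r.
\end{equation}
Then $\max_{k\le K}|e_k|\le Cr$.
\end{lemma}

\begin{proof}
Consider one block, and use the norm of Lemma~\ref{lem:norm} for the Hessian $H$ at its center. Suppose that $|e|\le r'$ at the start of the block, where $r'\ge r$. We claim that $\|e_k\|\le C_*r'$ on the block, for a large constant $C_*$, provided $2C_*r'/\sqrt\mu\le\rho$. Applying the claim to the $n_0$ blocks in turn proves the lemma.

If the claim fails, let $n$ be the first index with $Q:=\|e_n\|>C_*r'$. Then $Q\le2C_*r'$. Let $a$ be a supporting vector of $e_n$, so that $|a|\le2\sqrt L$. Let $m$ be the smallest index of the block such that $\ip a{e_k}\ge(1-\kappa)Q$ for all $m\le k\le n$. For large $C_*$, this is not the first index of the block. Therefore
\[
\ip a{e_n-e_m}\ge\kappa Q-2\sqrt L\,r.
\]
For $m\le k\le n$ we have $\|e_k\|\le Q$ and $|e_k|\le\rho$. By \eqref{eq:rho}, $\nabla f(w_k)-\nabla f(z_k)=H'_ke_k$ with $\|H'_k-H\|_{\rm op}\le\mu\sqrt\kappa/2$. By Lemma~\ref{lem:norm}, the premise of \eqref{eq:comp} holds with $\varsigma=\sign(a_j)$ whenever $a_j\ne0$. Thus $\ip a{e_n-e_m}\le r\sum_j|a_j|\le2\sqrt{dL}\,r$. This is a contradiction for large $C_*$.
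\end{proof}

We also need a version of Theorem~\ref{thm:sak} in which the variances agree only on average. For an interval $I$, write $\alpha(I)=\sum_{l\in I}\alpha_l$, and similarly for $\beta$.

\begin{lemma}[Mismatched variances]\label{lem:clock}
Let $\zeta_1,\dots,\zeta_n$ be independent and centered, with $|\zeta_l|\le1$ and variances $\alpha_l$. Let $\beta_l\in[0,1]$ and $M\ge1+\log n$, and suppose that
\begin{equation}\label{eq:clock}
|\alpha(I)-\beta(I)|\le M+\sqrt{M\beta(I)}\quad\text{for every interval }I.
\end{equation}
Then there is a coupling with independent $\tilde\zeta_l\sim\mathcal N(0,\beta_l)$ under which $\max_t|\sum_{l\le t}(\zeta_l-\tilde\zeta_l)|\le CM^{3/2}$ with probability at least $1-e^{-M}$. Here $C$ is absolute.
\end{lemma}

\begin{proof}
Each estimate below fails with probability at most $e^{-M}/4$ if $C$ is large. By Theorem~\ref{thm:sak}, at a cost $CM$ we may assume $\zeta_l\sim\mathcal N(0,\alpha_l)$. If $\beta([1,n])<16M$, both walks have total variance at most $21M$ and stay below $CM$ under any coupling.

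Otherwise, cut $[1,n]$ into consecutive cells of $\beta$-mass between $16M$ and $33M$. By \eqref{eq:clock}, every nonempty union $J$ of consecutive cells satisfies
\begin{equation}\label{eq:ratio}
|\alpha(J)/\beta(J)-1|\le\tfrac54\sqrt{M/\beta(J)}\le\tfrac5{16}.
\end{equation}
Form a binary tree of intervals by repeatedly halving the number of cells, up to rounding. A node $I$ and its children $I_1,I_2$ then have comparable $\beta$-masses. For $w\in\{\alpha,\beta\}$, L\'evy's construction represents the Gaussian walk with variances $w_l$, at the right endpoints $t$ of the cells, as
\[
G_0\frac{w([1,t])}{\sqrt{w([1,n])}}+\sum_{I\ni t}G_I\,\phi^w_I(t),\qquad
\phi^w_I(t)=\begin{cases}
w(I_1\cap[1,t])\sqrt{\frac{w(I_2)}{w(I_1)w(I)}},&t\in I_1,\\[1mm]
w(I_2\setminus[1,t])\sqrt{\frac{w(I_1)}{w(I_2)w(I)}},&t\in I_2.
\end{cases}
\]
Here $I$ runs over the internal nodes, and the $G$'s are independent standard Gaussians. Use the same $G$'s for both walks.

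Each nonzero coefficient is $w(J)$, for a union of cells $J$, times at most three factors $w(J')^{\pm1/2}$ with $\beta(J')\ge c\beta(J)$. For $w=\beta$ it is at most $\sqrt{\beta(J)}$. By \eqref{eq:ratio}, the two versions of the coefficient differ by at most $C\sqrt M$. At most $CM$ coefficients are nonzero at any $t$. So the two walks differ at each endpoint by a centered Gaussian of variance at most $CM^2$, and the largest difference is at most $CM^{3/2}$. Fill in the cells with Gaussian bridges. Within a cell, each walk has variance at most $CM$ and moves by at most $CM$.
\end{proof}

\subsection{Limitations}

Theorem~3.10 in \citep{source} also allows non-convex losses and correlated, state-dependent noise, which we do not treat. For smooth test functions, a fixed noise law and a fixed horizon, its rate has no logarithm. Our constants depend on the modulus of continuity of $\nabla^2f$, and those given by the proof grow at least exponentially with $d$.

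\section{Distributed SignSGD}

\subsection{Pathwise Approximation}

We prove part 1 of Theorem~\ref{thm:main}. Put $\Lambda:=\log\frac K{\eta\delta}\ge1$ and $\varepsilon:=\eta\Lambda^2$. Call an event \emph{likely} if it fails with probability at most $Ce^{-2\Lambda}$. We use $O(\Lambda)$ likely events, so the total failure probability is at most $Ce^{-\Lambda}\le\delta$ when $\eta_0$ is small.

Let $c_0\le1$ be a small constant, chosen below. If $\varepsilon>c_0$, any coupling works, because Lemma~\ref{lem:conf} makes it likely that $\max_k|x_k-X_{k\eta}|\le2R_0+C\eta\Lambda\le C\varepsilon/c_0$. So assume $\varepsilon\le c_0$, which gives $1/\eta\ge\Lambda/c_0$. By Lemma~\ref{lem:conf} and a Gaussian tail bound, it is likely that, up to step $K$,
\begin{equation}\label{eq:good}
\text{$x$ and $y$ are $n_0$-tame, stay within $R_0$ of $x_*$, and have steps at most }C\eta\sqrt\Lambda.
\end{equation}
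The result follows by gluing the couplings of the next two propositions.

\begin{proposition}
If \eqref{eq:sde} and \eqref{eq:em} are driven by the same $W$, it is likely that $\max_{k\le K}|y_k-X_{k\eta}|\le C\eta\Lambda$.
\end{proposition}

\begin{proof}
Fix $j$, and let $\Delta_t:=b_j(y_{\lfloor t/\eta\rfloor})-b_j(X_t)$ and $e_k:=y_k-X_{k\eta}$. Then
\[
e_{n,j}-e_{m,j}=-\int_{m\eta}^{n\eta}\Delta_t\,dt+\mathcal M_{n\eta}-\mathcal M_{m\eta},
\]
where $\mathcal M$ is a continuous martingale. By Lemma~\ref{lem:noise}(c), $d\langle\mathcal M\rangle_t\le2\eta|\Delta_t|\,dt$. The exponential supermartingales of $\pm\mathcal M/\eta$ make it likely that, for all $j$ and $m<n\le K$,
\[
|\mathcal M_{n\eta}-\mathcal M_{m\eta}|\le\int_{m\eta}^{n\eta}|\Delta_t|\,dt+4\eta\Lambda.
\]
It is also likely that $X$ oscillates by at most $C\eta\sqrt\Lambda$ within each step. Take $r=C'\eta\Lambda$ with $C'$ large. Since $\psi_j$ is nondecreasing, the premise of \eqref{eq:comp} implies $\varsigma\Delta_t\ge0$ on $[m\eta,n\eta)$. The two integrals then cancel, and $\varsigma(e_{n,j}-e_{m,j})\le4\eta\Lambda\le r$. For small $c_0$ we have $r\le r_0$, and Lemma~\ref{lem:comp} applies with $w=y$.
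\end{proof}

\begin{proposition}
There is a coupling of \eqref{eq:alg} and \eqref{eq:em} under which it is likely that $\max_{k\le K}|x_k-y_k|\le C\varepsilon$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Brownian representation.} For a Brownian motion $U$ and $a^+,a^-\ge0$, let $U[a^+,a^-]$ be the value of $U$ when it first hits $\{-a^+,a^-\}$. This variable has mean zero and variance $a^+a^-$. Let $(U_{kij})$ and $(V_{kij})$, with $0\le k<K$, each be an array of independent standard Brownian motions. With $p_{ij}(x):=F_{ij}(\partial_jf(x))$, the recursions
\begin{equation}\label{eq:rep}
\begin{aligned}
x_{k+1,j}&=x_{k,j}-\eta b_j(x_k)-\frac{2\eta}N\sum_iU_{kij}\bigl[p_{ij}(x_k),1-p_{ij}(x_k)\bigr],\\
y_{k+1,j}&=y_{k,j}-\eta b_j(y_k)-\frac{2\eta}N\sum_iV_{kij}\bigl(p_{ij}(y_k)(1-p_{ij}(y_k))\bigr)
\end{aligned}
\end{equation}
have the laws of \eqref{eq:alg} and \eqref{eq:em}. It remains to couple the arrays $U$ and $V$.

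\textbf{Step 2: Reference paths.} Let $\gamma:=s/(s+1)$ and $R_{h+1}:=C_1R_h^\gamma\varepsilon^{1-\gamma}$, where $C_1\ge1$ is chosen in Step~5. Then
\[
\varepsilon\le R_h\le C_1^{1/(1-\gamma)}\,\varepsilon\,(R_0/\varepsilon)^{\gamma^h}.
\]
Let $h_*\ge1$ be the least integer with $\gamma^{h_*}\log(R_0/\varepsilon)\le1$. Then $R_{h_*}\le eC_1^{1/(1-\gamma)}\varepsilon$. Also $h_*\le C(1+\log\Lambda)\le C\sqrt\Lambda$, independently of $C_1$.

We define paths $z^h$ and nested nonempty sets $T^h_k$ from the array $U$, starting with $z^0_k:=x_*$ and $T^{-1}_k:=\R^d$. Let $T^h_k$ be the intersection of $T^{h-1}_k$ with the closed ball of radius $R_h$ around $z^h_k$. If this intersection is empty, let $T^h_k:=T^{h-1}_k$ instead. Put
\[
a^{h,+}_{kij}:=\inf_{T^h_k}p_{ij},\qquad a^{h,-}_{kij}:=\inf_{T^h_k}(1-p_{ij}).
\]
These numbers are nondecreasing in $h$, and their sum is at most $1$. Omitting the indices $kij$, define
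\[
t^h:=a^{h,+}a^{h,-},\qquad\xi^h:=U[a^{h,+},a^{h,-}],\qquad\tilde\xi^h:=V(t^h),
\]
and let all three be zero for $h=-1$. The next reference path is
\begin{equation}\label{eq:ref}
z^{h+1}_0:=x_0,\qquad z^{h+1}_{k+1,j}:=z^{h+1}_{k,j}-\eta b_j(z^{h+1}_k)-\frac{2\eta}N\sum_i\xi^h_{kij}.
\end{equation}
By induction on $h$, the objects $z^h_k$, $T^h_k$ and $a^{h,\pm}_{kij}$ have two properties:
\begin{enumerate}
\item[(P1)] They are functions of the arrays $\xi^0,\dots,\xi^{h-1}$, which take finitely many values.
\item[(P2)] They are measurable with respect to $\mathcal F_k$, the $\sigma$-field generated by the Brownian motions $U_{k'i'j'}$ with $k'<k$.
\end{enumerate}

\textbf{Step 3: Coupling level by level.} We build each $U_{kij}$ and $V_{kij}$ by concatenating pieces, one for each $h=0,\dots,h_*-1$. Let $\mathcal G_h$ be generated by all pieces of both arrays up to level $h$. By (P1), the numbers $a^{h,\pm}$ are known given $\mathcal G_{h-1}$.

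Conditionally on $\mathcal G_{h-1}$, the level-$h$ pieces of $U$ are independent Brownian motions, started at $\xi^{h-1}$ and stopped on hitting $\{-a^{h,+},a^{h,-}\}$. Their increments $\xi^h-\xi^{h-1}$ are centered, bounded by $1$, and have variances
\[
\alpha^h:=(a^{h,+}+\xi^{h-1})(a^{h,-}-\xi^{h-1})\in[0,1].
\]
The level-$h$ pieces of $V$ are, conditionally on $\mathcal G_{h-1}$, independent Brownian motions run for the times $\beta^h:=t^h-t^{h-1}\in[0,\frac14]$.

We choose the joint conditional law of the two families separately for each $j$. Order the $NK$ pairs $(k,i)$ lexicographically, and put $M:=20(\Lambda+\log N)$. If $\alpha^h$ and $\beta^h$ satisfy \eqref{eq:clock}, couple the increments by Lemma~\ref{lem:clock}, and then sample the pieces given their increments. Otherwise let the two families be independent. After the last level, append independent Brownian motions.

Following a stopped Brownian motion by an independent one yields a Brownian motion. Backward induction on $h$ therefore gives, for each of the two arrays:
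\begin{enumerate}
\item[(P3)] The continuations after level $h$ are independent standard Brownian motions, independent of $\mathcal G_h$.
\end{enumerate}
For $h=-1$, this says that $U$ and $V$ have the laws required in Step~1.

\textbf{Step 4: The coupled parts are close.} By (P2), the stopping levels used for $U_{kij}$ are $\mathcal F_k$-measurable. So, given $\mathcal F_k$, the variables $\xi^{h-1}_{kij}$ are independent over $i$, with mean zero and variance $t^{h-1}_{kij}$. Consequently
\[
\E[\alpha^h_{kij}\mid\mathcal F_k]=t^h_{kij}-t^{h-1}_{kij}=\beta^h_{kij}.
\]
For fixed $h$ and $j$, the variables $\alpha^h-\beta^h$ are thus martingale differences in the lexicographic order. They are bounded by $1$ and have conditional variances at most $\beta^h$. Apply \eqref{eq:exp} with $u=M/4$ to all intervals and all $1/\theta\in\{1,\dots,NK\}$. The total failure probability is at most $2(NK)^3e^{-M/4}\le2e^{-2\Lambda}$. The choice $1/\theta=\max\{1,\lceil2\sqrt{\beta^h(I)/M}\rceil\}$ then yields \eqref{eq:clock}.

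Hence, on $O(h_*)$ likely events, the conclusion of Lemma~\ref{lem:clock} holds at every level. Summing over the levels, for all $h<h_*$, all $j$ and all $n\le K$,
\begin{equation}\label{eq:close}
\frac{2\eta}N\Bigl|\sum_{k<n}\sum_i(\xi^h_{kij}-\tilde\xi^h_{kij})\Bigr|
\le C\eta h_*\frac{(\Lambda+\log N)^{3/2}}N\le C\varepsilon.
\end{equation}
The constant does not depend on $C_1$.

\textbf{Step 5: The radii shrink.} Let $w$ be $x$ or $y$. We show by induction on $h\le h_*$, adding one likely event at each level, that
\begin{equation}\label{eq:ind}
w_k\in T^h_k\quad\text{and}\quad T^h_k\subset\{x:|x-z^h_k|\le R_h\}\qquad\text{for all }k\le K.
\end{equation}
For $h=0$ this follows from \eqref{eq:good}. For $h=h_*$ it gives $|x_k-y_k|\le2R_{h_*}\le C\varepsilon$, as required.

Fix $h<h_*$ and write $p=p_{ij}(w_k)$. Define the residual noise by
\[
\chi_{kij}:=\mathbf 1\{w_k\in T^h_k\}\cdot
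\begin{cases}U_{kij}[p,1-p]-\xi^h_{kij},&w=x,\\ V_{kij}(p(1-p))-\tilde\xi^h_{kij},&w=y.\end{cases}
\]
If $w_k\in T^h_k$, then $a^{h,+}\le p$ and $a^{h,-}\le1-p$. For $w=x$, condition on $\mathcal F_k$ and use (P2) with optional stopping. For $w=y$, condition on $\mathcal G_h$ and on all $V_{k'i'j'}$ with $k'<k$, and use (P3). In both cases the residuals at step $k$ are conditionally independent and centered, with variances
\[
\mathcal V_{kij}=\mathbf 1\{w_k\in T^h_k\}\,\bigl(p(1-p)-a^{h,+}a^{h,-}\bigr).
\]
They are bounded by $1$ for $w=x$ and conditionally Gaussian for $w=y$. Let
\[
r:=C_2R_h^\gamma\varepsilon^{1-\gamma},\qquad\theta:=A^{-1}(\varepsilon/R_h)^\gamma\le1,
\]
where $C_2\ge2L$ is a large constant. By \eqref{eq:exp}, it is likely that for all $j$ and $m<n\le K$,
\begin{equation}\label{eq:res}
\Bigl|\sum_{k=m}^{n-1}\sum_i\chi_{kij}\Bigr|\le\theta\sum_{k=m}^{n-1}\sum_i\mathcal V_{kij}+\frac{4\Lambda}\theta.
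\end{equation}

The rest of the argument is deterministic. Assume \eqref{eq:ind} at level $h$. Put $z:=z^{h+1}$, $e:=w-z$ and $g:=\partial_jf(w_k)$. The set $T^h_k$ has diameter at most $2R_h$, and $\mathcal V_{kij}\le(p-a^{h,+})+(1-p-a^{h,-})$. Therefore
\[
\mathcal V_{kij}\le\min\{p(1-p),\ F_{ij}(g+2LR_h)-F_{ij}(g-2LR_h)\}.
\]
Suppose that the premise of \eqref{eq:comp} holds on $[m,n)$. We have $2LR_h/r\le(R_h/\varepsilon)^{1-\gamma}$ and $s(1-\gamma)=\gamma$. So Lemma~\ref{lem:noise}(a) gives $\theta\mathcal V_{kij}\le\varsigma(p_{ij}(w_k)-p_{ij}(z_k))$ for $m\le k<n$. Summing over $i$,
\begin{equation}\label{eq:diss}
\frac{2\theta}N\sum_i\mathcal V_{kij}\le\varsigma\bigl(b_j(w_k)-b_j(z_k)\bigr).
\end{equation}
Subtract \eqref{eq:ref} from \eqref{eq:rep}, and use \eqref{eq:close} if $w=y$. This gives
\[
\varsigma(e_{n,j}-e_{m,j})\le-\eta\sum_{k=m}^{n-1}\varsigma\bigl(b_j(w_k)-b_j(z_k)\bigr)
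+\frac{2\eta}N\Bigl|\sum_{k=m}^{n-1}\sum_i\chi_{kij}\Bigr|+C\varepsilon.
\]
By \eqref{eq:res} and \eqref{eq:diss}, the right side is at most $8\eta\Lambda/\theta+C\varepsilon\le C\varepsilon(R_h/\varepsilon)^\gamma$. This is at most $r$ for large $C_2$, so \eqref{eq:comp} holds. By \eqref{eq:good}, also $|e_{k+1}-e_k|\le C\eta\sqrt\Lambda\le r$.

Let $C_1$ be $C_2$ times the constant of Lemma~\ref{lem:comp}. Then take $c_0$ so small that $r\le r_0$ at all levels, which is possible because $R_h\le C_1^{1/(1-\gamma)}R_0$. Lemma~\ref{lem:comp} gives $|w_k-z^{h+1}_k|\le R_{h+1}$ for all $k\le K$. Since $w_k\in T^h_k$, the intersection that defines $T^{h+1}_k$ contains $w_k$. This is \eqref{eq:ind} at level $h+1$.
\end{proof}

\subsection{Approximation for All Times}

The algorithm forgets its initial point, up to the size of a step, in a time that does not depend on the noise level.

\begin{lemma}[Forgetting]\label{lem:forget}
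For $\eta\le\eta_0$ there is $K_0\le\eta^{-C}$ with the following property. Two copies $x,x'$ of \eqref{eq:alg}, started within $D$ of $x_*$ and driven by the same noise, satisfy $\E|x_{K_0}-x'_{K_0}|^2\le C\eta^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:noise}(b), both $\psi_j(\eta)$ and $-\psi_j(-\eta)$ are at least $p_*:=c\eta^s$. Put
\[
n_1:=\lceil16/(\eta p_*)^2\rceil,\qquad k_0:=\lceil T_0/\eta\rceil,\qquad K_0:=k_0+\lceil C\log(1/\eta)\rceil\,n_1^3.
\]
By Lemma~\ref{lem:conf} and Azuma's inequality, the following hold except with probability $C\eta^4$. Both copies stay within $\rho$ of $x_*$ on $[k_0,K_0]$. On every subinterval $I$ of length $n$, each coordinate of their martingale parts changes by at most $\sqrt n$. We work on this event. Its complement contributes $O(\eta^2)$, since fourth moments are bounded. Fix $j$, and write $g_k=\partial_jf(x_k)$ and $g'_k=\partial_jf(x'_k)$. Then
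\begin{equation}\label{eq:avg}
\Bigl|\sum_{k\in I}\psi_j(g_k)\Bigr|\le\frac{3\sqrt n}\eta,\qquad\Bigl|\sum_{k\in I}\psi_j(g'_k)\Bigr|\le\frac{3\sqrt n}\eta.
\end{equation}

\emph{A gap cannot persist.} Let $C_0:=2+2L\sqrt d$. We claim that $\varsigma(g_k-g'_k)\ge C_0\eta$ cannot hold for $n_1^3$ consecutive steps. Suppose it does, say with $\varsigma=1$. By \eqref{eq:avg}, any $n_1$ consecutive steps include one with $g_k<\eta$ and one with $g'_k>-\eta$. The midpoint $(g_k+g'_k)/2$ is negative at the former and positive at the latter, and it moves by at most $L\sqrt d\,\eta$ per step. So at one of these $n_1$ steps, $g_k\ge\eta$ and $g'_k\le-\eta$. There $\psi_j(g_k)-\psi_j(g'_k)\ge2p_*$, and this difference is nonnegative at all the other steps. Summing and using \eqref{eq:avg} gives $2p_*n_1^2\le6n_1^{3/2}/\eta$, contrary to the choice of $n_1$.

\emph{Contraction.} Let $e_k:=x_k-x'_k$, and use the norm of Lemma~\ref{lem:norm} for $H=\nabla^2f(x_*)$. Let $a$ be a supporting vector and let $Q\ge C_3\eta$, with $C_3$ large. Suppose that $\|e_k\|\le Q$ and $\ip a{e_{k+1}}\ge(1-\kappa/2)Q$. Then $\ip a{e_k}\ge(1-\kappa)Q$, so
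\begin{equation}\label{eq:gap}
\sign(a_j)\bigl(\partial_jf(x_k)-\partial_jf(x'_k)\bigr)\ge C_0\eta\ \text{ whenever }a_j\ne0,
\qquad\ip a{e_k}\ge\ip a{e_{k+1}}.
\end{equation}
The second inequality follows from the first, because the noise is shared and $\sign$ is monotone.

Put $Q_k:=\max\{\|e_k\|,C_3\eta\}$. If $\|e_{k+1}\|>Q_k$, then \eqref{eq:gap} with $Q=\|e_{k+1}\|$ and $a$ supporting $e_{k+1}$ gives a contradiction. So $Q_k$ is nonincreasing. Next, let $n=m+n_1^3$ and suppose that $\|e_n\|\ge(1-\kappa/2)Q_m$. Take $Q=Q_m$ and $a$ supporting $e_n$. Backward induction gives \eqref{eq:gap} for all $m\le k<n$, which contradicts the claim above. Hence $Q_n\le\max\{(1-\kappa/2)Q_m,C_3\eta\}$. After $C\log(1/\eta)$ such windows, $Q_{K_0}=C_3\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Apply part 1 and Lemma~\ref{lem:forget} with $R_0$ in place of $D$. Fourth moments are bounded by Lemma~\ref{lem:conf}. So part 1, with $K=K_0$ and $\delta=\eta^4$, gives the claim for $k\le K_0$, uniformly over initial points within $R_0$ of $x_*$.

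For $k>K_0$, run the two processes independently up to step $m=k-K_0$ and condition on their past. The conditional law of $(X_{m\eta+t})_{t\ge0}$ is almost surely that of a weak solution started at $X_{m\eta}$. Suppose that $x_m$ and $X_{m\eta}$ are both within $R_0$ of $x_*$. Compare each process with a copy of the algorithm started at $X_{m\eta}$. By Lemma~\ref{lem:forget} and the case already proved, the conditional laws at step $k$ are within $C\eta\log^2(1/\eta)$ in $\Wass$. The remaining event has probability at most $Ce^{-c/\eta}$, and it contributes $O(\eta^2)$ to $\Wass^2$ by Cauchy--Schwarz. Joint convexity of $\Wass^2$ under mixtures completes the proof.
\end{proof}

\subsection{Stationary Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
The chain is Feller, and its laws are tight by Lemma~\ref{lem:conf}. A limit point of their Ces\`aro averages is therefore invariant, and it satisfies the first tail bound of that lemma. Let $x$ have this law. Applying Lemma~\ref{lem:forget} to the last $K_0$ steps, as above, gives $\Wass(x_k,x)\le C\eta$ for $k\ge K_0$. Since $\sqrt S$ is Lipschitz, it suffices to prove the bound for $E_1:=\E S(x)$. Put also $E_{3/2}:=\E S(x)^{3/2}\ge E_1^{3/2}$.

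\emph{Moments.} Write $g=\nabla f(x)$ and $m_\sigma(S):=\min\{S/\sigma,\sqrt S\}$. Since $|\psi_j(u)|$ is comparable to $\min\{1,|u|/\sigma\}$,
\begin{equation}\label{eq:b}
\ip gb\ge c\,m_\sigma(S),\qquad|b|^2\le C\min\{1,\ \ip gb/\sigma,\ S/\sigma^2\}.
\end{equation}
Given $x$, a step $\Delta$ has mean $-\eta b$ and satisfies $\E|\Delta|^2\le C\eta^2(|b|^2+N^{-1})$ and $\E|\Delta|^4\le C\eta^4(|b|^4+N^{-2})$. Also $|S(x+\Delta)-S(x)-\ip g\Delta|\le L|\Delta|^2/2$. Expanding the identity $\E S(x+\Delta)^2=\E S(x)^2$ gives
\begin{equation}\label{eq:S2}
\E[S\ip gb]\le C\,\E\bigl[\eta S|b|^2+\eta^3|b|^4\bigr]+C\frac\eta NE_1+C\frac{\eta^3}{N^2}.
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:elem}
S^{3/2}\le tS+(u/t)\,S\,m_u(S)\qquad(0<t\le u).
\end{equation}
Let $C_4\ge1$ be a large constant. If $\sigma\le C_4\eta$, take $t=u=C_4\eta$. Then $m_u\le m_\sigma$, and \eqref{eq:b}--\eqref{eq:elem} give $E_{3/2}\le C\eta(E_1+\eta^2)$. Hence $E_1\le C\eta^2$. Also $S_\infty\le C\eta^2$, so the theorem holds in this case.

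If $\sigma>C_4\eta$, then by \eqref{eq:b} the terms with $|b|$ in \eqref{eq:S2} can be absorbed into the left side. Take $u=\sigma$ and $t=\sqrt{\eta\sigma/N}\le\sigma$. We obtain $E_{3/2}\le Ct(E_1+t^2)$, so $E_{3/2}\le Ct^3$ and $E_1\le Ct^2$.

\emph{The leading constant.} We remain in the case $\sigma>C_4\eta$. Let $\lambda_j:=\psi_j'(0)=\ell_\nu\sqrt B/\sigma^{(j)}_{\mathcal H}$, which is comparable to $1/\sigma$. Stationarity of $\sum_j(x-x_*)_j^2/\lambda_j$ gives
\[
\E\sum_j\frac{(x-x_*)_j\,b_j}{\lambda_j}=\frac\eta2\,\E\sum_j\frac{b_j^2+v_j(g_j)/N}{\lambda_j}.
\]
The $t_\nu$ density and its derivative are bounded, so $|b_j/\lambda_j-g_j|\le CS/\sigma$ and $b_j^2+|1-v_j(g_j)|\le CS/\sigma^2$. The Hessian is Lipschitz, so $|\ip{x-x_*}g-2S|\le CS^{3/2}$. Since $S_\infty=\frac\eta{4N}\sum_j\lambda_j^{-1}$ and $\sigma\le\sigma_{\max}$, we conclude that
\[
|E_1-S_\infty|\le C\,\frac{E_{3/2}+\eta E_1}\sigma\le C\,\frac{t^3+\eta t^2}\sigma\le C\eta t.
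\]
Dividing by $\sqrt{E_1}+\sqrt{S_\infty}\ge ct$ completes the proof.
\end{proof}

\subsection{Vanishing Noise}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\Psi:=\frac2\pi\arctan$, so that $\psi(g)=\Psi(g/\sigma)$ and $v=1-\psi^2$.

\emph{Part 1.} With probability tending to one, all signs in the first $k$ steps are correct, and then $x_k=(-1)^k\eta/2$. Since $x_k$ is bounded, $\E S(x_k)\to\eta^2/8$. It remains to show that $X_{k\eta}\to0$ in probability. Fix $a>0$. On $\{|X_t|\ge a\}$, the drift of $|X_t|$ is at most $-3/4$ for small $\sigma$, and the diffusion coefficient tends to zero uniformly. So the martingale part of $|X|$ accumulated on this set tends to zero in probability, uniformly on $[0,k\eta]$. If $|X_{k\eta}|>2a$, then either $|X|$ stayed above $a$ on all of $[0,k\eta]$, or it rose from $a$ to $2a$ after its last visit to $a$. Since $X_0=\eta/2$ and $k\ge1$, both cases require that martingale to oscillate by at least $a$.

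\emph{Part 2.} The first step goes to the right with probability $3/4$. With probability tending to one, all later steps follow the first. So $\E\tanh(x_k)\to\frac12\tanh(k\eta)$. The process $Y_u:=X_{u\sigma^2/\eta}/\sigma$ solves
\[
dY_u=(\sigma/\eta)\Psi(Y_u)\,du+\sqrt{1-\Psi(Y_u)^2}\,d\tilde W_u,\qquad Y_0=1.
\]
Fix $M>1$. This equation is uniformly elliptic on $[0,M]$, so the exit time from $(0,M)$ has bounded mean as $\sigma\to0$. By optional stopping, the exit is at $M$ with probability at most $1/M+O(\sigma)$. Letting $\sigma\to0$ and then $M\to\infty$, we see that $X$ hits $0$ before time $\eta$ with probability tending to one. After that time its law is symmetric, by uniqueness and the strong Markov property. Hence $\E\tanh(X_{k\eta})\to0$.
\end{proof}

\end{document}
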